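# Room to Extrapolate: A Sharp Approximation Threshold for Minimax-Regret Encouragement Scorecards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recommendations are a fixed function of covariates, data do not reveal how people would respond to different advice. Zhou (2023) handles this with a robust linear program over pointwise bounds on take-up. We determine how close a polynomial-time method can come to the smallest worst-case regret. We assume finitely many covariate profiles and known treatment effects and observed take-up rates. Take-up is monotone in the recommendation and $L$-Lipschitz in covariates. Let $L_0$ be the smallest Lipschitz constant consistent with the data.

The robust program can miss the minimax regret by an arbitrarily large factor. If $L>L_0$, optimizing once against an explicit extrapolation misses it by a factor of at most $(3L-L_0)/(L-L_0)$, including under budget and worst-case parity constraints. For monotone scorecards on two risk scores with arbitrarily many levels, and every fixed rational $L_0/L\in(0,1)$, no polynomial-time algorithm guarantees a smaller constant unless NP = RP. This holds even for randomized policies. Under the same assumption, no constant is possible at $L=L_0$, and the classical factor 2 for minimax-regret linear programming with interval costs is optimal.

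## 1. Introduction

Courts, hospitals and benefit agencies often turn risk scores into advice through a small table, or *scorecard*. A person then decides whether to follow the advice. Redesigning the table requires a forecast of how that person would respond to recommendations that were never issued.

Zhou (2023) shows that if advice affects outcomes only through treatment, and treatment effects are identified, then take-up is the only quantity that needs extrapolating. She bounds it by an interval at each covariate profile and maximizes worst-case value subject to worst-case parity. The result is a linear program, designed to be less conservative than extrapolating outcomes. We ask how much of the remaining conservatism a tractable method can remove.

**Example 1 (Supervised release).** In Zhou's pretrial application, the scorecard must be monotone in two risk scores. Judges' responses are assumed to be Lipschitz in covariates, and a recommendation never makes supervision less likely. The Lipschitz constant is set to the steepest slope seen where overlap is good.

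We measure conservatism by *worst-case regret*: the largest shortfall, over responses consistent with the data, against a planner who knows the response. The answer depends on the room between the assumed Lipschitz constant $L$ and the smallest constant $L_0$ that the data allow. Define

$$\rho=\frac{3L-L_0}{L-L_0}.$$

We prove three results in the finite, known-effects model of Section 3.

1. The robust program has no finite guarantee relative to minimax regret. Neither do its obvious repairs (Proposition 1).
2. If $L>L_0$, one optimization against a suitable extrapolation has regret at most $\rho$ times the minimax regret. The factor does not depend on the number of profiles, the metric or the policy class (Theorem 1).
3. For each fixed rational $L_0/L\in(0,1)$, no polynomial-time algorithm guarantees a constant below $\rho$ on two-score scorecards, unless NP = RP. At $L=L_0$, none guarantees any constant (Theorem 2).

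The lower bound is the main technical contribution. It applies to algorithms that only output a policy, without reporting its regret, and that may randomize over scorecards. It holds even when treatment benefits everyone equally and the only tension comes from a price on take-up disparity.

For practice, the results single out the calibration of $L$. An observed slope never exceeds $L_0$. In our model, the rule in Example 1 therefore gives either a constant that the data refute or exactly $L=L_0$, where constant-factor guarantees end. For the larger uncertainty set with $L=2L_0$, the best factor is 5.

## 2. Related Work

**Policy learning without overlap.** Ben-Michael et al. (2021) maximize worst-case improvement over a deterministic status quo. Khan et al. (2024) show that, for off-policy evaluation, a Lipschitz uncertainty set can be replaced by pointwise intervals without loss. Zhou (2023) uses this reduction for take-up. It is exact when all unknown values enter with the same sign, which need not hold for regret or disparity. Manski (2007) and Stoye (2012) derive minimax-regret rules under partial identification. Our question is whether such rules can be computed for a structured policy class.

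**Approximating minimax regret.** Optimizing at the midpoint of interval costs gives a factor of 2 (Kasperski and Zieliński 2006, Conde 2010). Conde (2012) extends the argument to a symmetry point of a more general uncertainty set; see Belloni and Freund (2008) for the geometry. Lemma 1 below is this known argument. What is new in Theorem 1 is the center and the constant for monotone Lipschitz responses.

**Hardness of minimax regret.** For zero-one problems with a tractable nominal version, randomized minimax regret is tractable under independent intervals or an explicit list of scenarios (Mastin et al. 2015). Hardness results for deterministic solutions thus say little about randomized policies. For linear programs with interval costs, Averbakh and Lebedev (2005) show that evaluating regret is NP-hard. The closest result to ours is a recent preprint (arXiv:2612.24935). It shows that finding the solution is also hard, and derives a constant-factor lower bound from maximum cut. We know of no earlier bound that reaches 2 for that problem, or that matches the symmetry-point guarantee for other uncertainty sets.

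**Proof techniques.** We use projection games, witness isolation (Valiant and Vazirani 1986), and the long code with its usual decoding (Bellare et al. 1998, Håstad 2001). We also need a proof system with essentially one convincing proof. Decodable and strong PCPs pursue related goals (Dinur and Harsha 2013, Paradise 2020). We get what we need by nesting ordinary projection games.

## 3. Response model and regret

We adopt the identification assumptions of Zhou (2023). As in her robust program, identified quantities are treated as known. An instance consists of the following rational data:

- a finite set $\mathcal X$ of covariate profiles with a metric $d$;
- the population distribution $f$ and the distributions $f_a,f_b$ of two groups;
- the untreated mean outcome $\mu_0$ and the treatment effect $\tau$;
- for $r\in\{0,1\}$, the set $\mathcal O_r$ on which recommendation $r$ is observed, with $\mathcal O_0\cup\mathcal O_1=\mathcal X$, and the take-up probability $p_{1|r}$ on $\mathcal O_r$.

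A *response* $q=(q_0,q_1)$ specifies take-up under both recommendations at every profile.

**Assumption 1 (Monotone Lipschitz response).** For a given $L>0$, the true response lies in

$$\mathcal U_L=\{q:\ 0\le q_0\le q_1\le1,\ \ q_r=p_{1|r}\text{ on }\mathcal O_r,\ \ |q_r(x)-q_r(x')|\le L\,d(x,x')\ \ \forall r,x,x'\}.$$

Let $L_0\le L$ be the least constant for which this set is nonempty. The *interval relaxation* of $\mathcal U_L$ is the product of its coordinate ranges.

**Objective.** A policy $\pi:\mathcal X\to[0,1]$ gives the probability of recommending treatment. With $\kappa_q=q_1-q_0$, its value and take-up disparity are

$$V(\pi,q)=\sum_x f\,\{\mu_0+\tau(q_0+\pi\kappa_q)\},\qquad \Delta(\pi,q)=\sum_x(f_a-f_b)(q_0+\pi\kappa_q).$$

The objective is $W=V-\nu\Delta$, where $\nu\ge0$ is a given price on disparity. It is affine in each argument, and

$$W(\pi,q)-W(0,q)=\sum_x w(x)\pi(x)\kappa_q(x),\qquad w=f\tau-\nu(f_a-f_b).\tag{1}$$

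**Regret.** Given a nonempty compact policy class $\Pi$, let

$$\operatorname{Reg}(\pi)=\sup_{q\in\mathcal U_L}\{H(q)-W(\pi,q)\}.$$

The default benchmark is $H(q)=\max_{\pi\in\Pi}W(\pi,q)$. Our upper bound allows any larger benchmark. This matters for hard parity constraints. The planner may have to satisfy $|\Delta(\pi,q)|\le\epsilon$ for every $q\in\mathcal U_L$, while the benchmark need only satisfy it at the true $q$.

**Scorecards.** Suppose each profile has two risk scores $s(x)\in\mathbb R^2$. A *scorecard* is a policy with $\pi(x)\le\pi(x')$ whenever $s(x)\le s(x')$ coordinatewise. It is *deterministic* if its values lie in $\{0,1\}$. Thresholding at a uniform level shows that every scorecard is a mixture of deterministic ones.

## 4. Audit: how conservative are interval-based rules?

Zhou's program is built to protect worst-case value, and it does so. The next result shows that this gives no relative control of regret. Removing the interval relaxation does not help, and neither does changing the criterion while keeping the relaxation.

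**Proposition 1 (No finite guarantee).** For every $\Gamma<\infty$ there is a four-profile scorecard instance with $L=2L_0$ on which each of the following rules has regret greater than $\Gamma$ times the minimax regret:

1. maximize worst-case value over the interval relaxation;
2. maximize worst-case value over $\mathcal U_L$;
3. optimize at the interval midpoints;
4. minimize worst-case regret over the interval relaxation.

The midpoint fails for a geometric reason. Between two observed profiles, the upper and lower envelopes can both rise at the maximal slope $L$. Their average then lies on the boundary of $\mathcal U_L$, although it is central in every coordinate. A good extrapolation must leave room in its slopes as well as its levels.

## 5. Policy Optimization under Lipschitz Extrapolation

### 5.1. A guarantee from one extrapolation

Each profile has at least one observed recommendation, so the constraints on $q_0$ and $q_1$ separate. We write them in a common form:

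| Arm | Unknown $g$ | Observed set $\mathcal O$ | $\ell$ on $\mathcal O$ | $\ell$ off $\mathcal O$ |
|---|---|---|---|---|
| 1 | $q_1$ | $\mathcal O_1$ | $p_{1\mid1}$ | $p_{1\mid0}$ |
| 0 | $1-q_0$ | $\mathcal O_0$ | $1-p_{1\mid0}$ | $1-p_{1\mid1}$ |

Let $u=\ell$ on $\mathcal O$ and $u=1$ elsewhere. Then $\mathcal U_L$ is the product, over the two arms, of the sets of $L$-Lipschitz functions with $\ell\le g\le u$. The constant $L_0$ is the largest value of $(\ell(x)-u(x'))_+/d(x,x')$ over both arms and all $x\ne x'$.

> **Algorithm 1 (Centered extrapolation).**
>
> 1. Set $\beta=(L-L_0)/(3L-L_0)$ and $L'=(1-2\beta)L$.
> 2. For each arm, compute
> $$\bar g(x)=\min_{x'}\{u(x')+L\,d(x,x')\},$$
> $$c(x)=\max_{x'}\{(1-\beta)\ell(x')+\beta\bar g(x')-L'd(x,x')\}.$$
> 3. Let $q^c$ be the response with $g=c$ in each arm. Return $\hat\pi\in\arg\max_{\pi\in\Pi}W(\pi,q^c)$.

**Theorem 1 (Regret guarantee).** Suppose Assumption 1 holds with $L>L_0$. For every nonempty compact $\Pi$ and every benchmark with $H(q)\ge\max_{\pi\in\Pi}W(\pi,q)$ on $\mathcal U_L$,

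$$\operatorname{Reg}(\hat\pi)\le\frac{3L-L_0}{L-L_0}\ \inf_{\pi\in\operatorname{conv}\Pi}\operatorname{Reg}(\pi).$$

Step 2 takes $O(|\mathcal X|^2)$ operations. For scorecards, Step 3 is a linear program with a deterministic optimal solution. With a budget and a worst-case parity constraint, Step 3 remains a polynomial-size linear program over randomized scorecards, by dualizing the maximum over the polytope $\mathcal U_L$.

### 5.2. The guarantee cannot be improved

With one risk score, there are at most $|\mathcal X|+1$ deterministic scorecards. Dualizing the comparison with each of them gives a linear program for the exact minimax regret. With two scores, Algorithm 1 already has the best possible factor.

**Theorem 2 (Matching lower bound).** Fix a rational $\lambda\in(0,1]$ and a constant $\Gamma<(3-\lambda)/(1-\lambda)$, where any finite $\Gamma$ is allowed if $\lambda=1$. Let $\Pi$ be the class of two-score scorecards, with the default benchmark. Suppose a randomized polynomial-time algorithm, on every instance with $L_0/L=\lambda$, returns with probability at least $2/3$ a possibly randomized scorecard $\tilde\pi$ with

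$$\operatorname{Reg}(\tilde\pi)\le\Gamma\min_{\pi\in\Pi\text{ deterministic}}\operatorname{Reg}(\pi).$$

Then NP = RP. This holds even for $\mathcal X\subset\mathbb R^3$ with the $\ell_1$ metric, and under either of the following restrictions:

- the groups have equal size, $\tau\equiv1$ and $\nu=1$;
- $\nu=0$ and $|\tau|\le1$.

Theorem 1 returns a deterministic scorecard and competes with randomized ones. Theorem 2 allows a randomized output and asks it to compete only with deterministic ones. Randomization therefore does not move the threshold.

The first restriction isolates the role of fairness. With $\tau\equiv1$ and no price on disparity, recommending treatment to everyone has zero regret. Adding the price produces the full computational difficulty.

### 5.3. Extension: other uncertainty sets

The proof of Theorem 2 applies more widely. Fix a polytope $K$. A *menu problem over $K$* consists of an integer $m$ and finitely many menus, each a list of rational affine functions of $y\in K^m$. A *selection* picks one function from each menu and earns their sum. A *lottery* picks a distribution on each menu and earns the expected sum. Regret is the largest shortfall, over $y\in K^m$, from the best selection at $y$. Let OPT be the least regret of a selection.

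For $0<\beta<1$, call $c\in K$ *$\beta$-central* if $(c-\beta y)/(1-\beta)\in K$ for all $y\in K$. Let $\rho(K)$ be the least $1/\beta$ for which such a point exists. This is one plus the Minkowski asymmetry of $K$.

**Theorem 3 (The threshold for every polytope).** Fix a rational polytope $K$ with more than one point. For menu problems over $K$, a selection with regret at most $\rho(K)\cdot\mathrm{OPT}$ can be found in polynomial time. Unless NP = RP, there is no constant $\Gamma<\rho(K)$ for which a polynomial-time algorithm always finds a lottery with regret at most $\Gamma\cdot\mathrm{OPT}$.

**Corollary 1 (Interval costs).** Consider linear programs over explicitly given polytopes whose objective coefficients lie in independent intervals. Unless NP = RP, for no constant $\Gamma<2$ does a polynomial-time algorithm always find a feasible point with regret at most $\Gamma$ times the minimax regret.

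**Idea of the lower bound.** Showing that regret is hard to evaluate would not suffice, since the algorithm need not evaluate it. We hide a single selection that is good in *every* scenario. It encodes a proof that a circuit is satisfiable, and it earns a large payoff when the scenario encodes the same proof.

The obstacle is that other proofs can be convincing even when the satisfying input is unique. We therefore make a selection also prove that its first answer came from the designated proof, then prove the same about its second answer, and so on for $J$ levels. A selection can profit at the first level where it deviates. After that it is defending false statements and earns almost nothing. Averaging over levels makes this profit $O(1/J)$.

## 6. Conclusion

With known treatment effects and a monotone Lipschitz response, pointwise robust optimization can lose an unbounded factor in regret. When $L>L_0$, one centered extrapolation reduces the loss to $(3L-L_0)/(L-L_0)$ and can retain worst-case parity. For two-score scorecards with a fixed rational $L_0/L\in(0,1)$, no efficient method guarantees a smaller constant unless NP = RP.

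The lower bound concerns growing scorecards. A table as small as the one in Zhou's case study can be solved by enumeration. We have not treated sampling error, the exact threshold at $L_0=0$, or how fast the best factor grows with instance size at $L=L_0$.

## Appendix: Proofs

### A.1. Preliminaries: cited results

A *projection game* with alphabets $\Sigma,B$ is a finitely supported rational distribution on triples $(u,v,\gamma)$. Here $u$ is a left question, $v$ is a right question, and $\gamma:\Sigma\to B$. Labelings $\alpha(\cdot)$ and $b(\cdot)$ *win* on a triple if $\gamma(\alpha(u))=b(v)$.

**Fact 1 (Arora and Safra 1998, Arora et al. 1998, Raz 1998).** For every $\varepsilon>0$ there are finite alphabets $\Sigma,B$ and two deterministic polynomial-time algorithms with the following properties.

- The first maps a Boolean circuit $C$ to a projection game. If $C$ is unsatisfiable, no labelings win with probability greater than $\varepsilon$.
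- The second, the *honest prover*, maps $C$ and a satisfying input to labelings that always win.

The second algorithm is the completeness half of the standard proofs, which construct the labelings from the witness.

**Fact 2 (Valiant and Vazirani 1986).** Suppose a randomized polynomial-time algorithm rejects every unsatisfiable circuit and accepts, with probability at least $2/3$, every circuit with exactly one satisfying input. Then NP = RP.

### A.2. Proof of Proposition 1

Take equally likely profiles $0,\,0.1,\,0.3,\,0.4$ on the line, with $\nu=0$. Give them the same risk scores, so a scorecard is a single probability $t$. Let $p_{1|0}\equiv0.2$ be observed everywhere. Observe $p_{1|1}$ only at the endpoints, with values $0.4$ and $0.6$. Take $L=1$; here $L_0=1/2$. For $\eta\in(0,1)$, let the treatment effects be $-(1-\eta),\,1,\,-1,\,1-\eta$.

Write $\delta=q_1(0.3)-q_1(0.1)$. By (1), policy $t$ gains

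$$t\,\{0.2(1-\eta)-\delta\}/4$$

over policy $0$, whose value is known. The pointwise ranges of $q_1(0.1)$ and $q_1(0.3)$ are $[0.3,0.5]$ and $[0.5,0.7]$. Thus $\delta$ ranges over $[0,0.4]$ in the interval relaxation and over $[0,0.2]$ in $\mathcal U_L$. Consequently

$$\operatorname{Reg}(t)=\tfrac1{20}\max\{t\eta,\ (1-t)(1-\eta)\}.$$

The gain is negative at $\delta=0.2$ for every $t>0$, so rules 1–3 choose $t=0$. Rule 4 solves $t(1+\eta)=(1-t)(1-\eta)$ and chooses $t=(1-\eta)/2$. All four have regret at least $(1-\eta)/40$, whereas $\operatorname{Reg}(1)=\eta/20$. Take $\eta$ small. ∎

### A.3. Proof of Theorem 1

**Lemma 1 (Reflection).** Let $W$ be affine in each argument, and let $c$ be $\beta$-central in a convex uncertainty set. Suppose $H(q)\ge\max_{\Pi}W(\cdot,q)$ on that set. If $\hat\pi$ maximizes $W(\cdot,c)$ over $\Pi$, then $\operatorname{Reg}(\hat\pi)\le\operatorname{Reg}(\pi)/\beta$ for every $\pi\in\operatorname{conv}\Pi$.

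*Proof.* Let $R=\operatorname{Reg}(\pi)$ and $A(q)=W(\pi,q)-W(\hat\pi,q)$. Then $A(c)\le0$. Also $A\ge-R$ everywhere, because $W(\hat\pi,q)\le H(q)$. Given a feasible $q$, write $c=\beta q+(1-\beta)q'$ with $q'$ feasible. Since $A$ is affine,

$$\beta A(q)=A(c)-(1-\beta)A(q')\le(1-\beta)R.$$

Hence $H(q)-W(\hat\pi,q)\le R+A(q)\le R/\beta$. ∎

It remains to show that the function $c$ of Algorithm 1 is $\beta$-central in each arm. We have $0<\beta\le1/3$, and the definition of $\beta$ gives

$$L'=(1-2\beta)L=\beta L+(1-\beta)L_0.\tag{2}$$

Let $\underline g(x)=\max_{x'}\{\ell(x')-L\,d(x,x')\}$. Every feasible $g$ satisfies $\ell\le\underline g\le g\le\bar g\le u$. We claim that

$$(1-\beta)\ell+\beta\bar g\ \le\ c\ \le\ (1-\beta)u+\beta\underline g.\tag{3}$$

For the left inequality, take $x'=x$ in the definition of $c$. For the right inequality, fix $x,x'$, write $d=d(x,x')$, and bound the corresponding term of the maximum.

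If $x\in\mathcal O$, then $\underline g(x)=u(x)$. We have $\ell(x')\le u(x)+L_0d$ and $\bar g(x')\le u(x)+Ld$. By (2), the term is at most $u(x)$, as required.

If $x\notin\mathcal O$, then $u(x)=1$. Using $\bar g\le1$, $L'\ge\beta L$ and $(1-2\beta)(1-\ell(x'))\ge0$, the term is at most

$$(1-\beta)\ell(x')+\beta-\beta Ld\ \le\ (1-\beta)+\beta\{\ell(x')-Ld\}\ \le\ (1-\beta)+\beta\underline g(x).$$

This proves (3). Now let $g$ be feasible and put $g'=(c-\beta g)/(1-\beta)$. By (3), $\ell\le g'\le u$. The function $c$ is a maximum of $L'$-Lipschitz functions, so $g'$ has Lipschitz constant at most $(L'+\beta L)/(1-\beta)=L$. Thus $g'$ is feasible, and $c$ is feasible by convexity. Lemma 1 completes the proof. ∎

### A.4. The main reduction

The notation in this subsection is local to it.

**Lemma 2.** Let $K$ be a rational polytope. Let $\phi_1,\dots,\phi_D$ be rational affine functions that are nonnegative on $K$ and sum to 1 on $K$. Put $\sigma=\sum_i\max_K\phi_i$, and let $1\le\Gamma<\sigma$. Suppose that for each fixed $\zeta>0$, some randomized polynomial-time algorithm for menu problems over $K$ returns, with probability at least $2/3$, a lottery of regret at most $\Gamma(\mathrm{OPT}+\zeta)$. Then NP = RP.

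*Proof.* Let $\theta=1-1/\sigma$, and fix an integer $J$ with

$$J(\sigma-\Gamma)\theta>\Gamma(\sigma+1)+1.\tag{4}$$

Choose $\varepsilon_1,\dots,\varepsilon_J$ successively, with alphabets $\Sigma_j,B_j$ from Fact 1, so that

$$D\sqrt{\varepsilon_j}\ \prod_{i<j}|\Sigma_i|\le 1/J.\tag{5}$$

All of these are constants. Given a circuit $C$, we build a menu problem.

**Step 1: nested games.** We define circuits $C_h$ indexed by histories $h=(t_1,\alpha_1,\dots,t_j,\alpha_j)$, starting from $C_\varnothing=C$. Suppose the histories of length $j-1$ have been defined. For each such $h$, let $G_h$ be the game for $C_h$ with parameter $\varepsilon_j$.

Generate the left questions of all these games from one seed $t_j$, independent of earlier seeds, and write $u_h(t_j)$ for the question in $G_h$. To do this, apply each game's quantile function to a common uniform variable, and let $t_j$ record the interval between consecutive breakpoints in which that variable falls. The number of seed values is at most the total number of left questions, and their probabilities are rational.

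For each value $t_j$ and each $\alpha_j\in\Sigma_j$, let $C_{(h,t_j,\alpha_j)}$ accept an input $\omega$ exactly when both of the following hold:

- $C_h$ accepts $\omega$;
- the honest prover, run on $(C_h,\omega)$, gives $u_h(t_j)$ the label $\alpha_j$.

The honest prover runs in polynomial time and $J$ is constant. So all circuits and games can be built in polynomial time.

If $C$ is unsatisfiable, so is every $C_h$. If $C$ has exactly one satisfying input, then each satisfiable $C_h$ has only that input, and for each $t_j$ exactly one label keeps it satisfiable. In that case each seed vector $t=(t_1,\dots,t_J)$ has a unique *honest sequence* $\alpha^*(t)$. A history along $t$ has a satisfiable circuit exactly when its labels form a prefix of $\alpha^*(t)$.

**Step 2: scenarios.** For each history $h$ of length $j-1<J$, each right question $v$ of $G_h$, and each map $\xi:B_j\to\{1,\dots,D\}$, introduce a coordinate $y_{h,v,\xi}\in K$. Together these form $y\in K^m$. With $\xi$ uniform and $(u,v,\gamma)\sim G_h$, define the affine functions of $y$

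$$\psi_{h,v}(b)=\mathbb E_\xi\big[D\,\phi_{\xi(b)}(y_{h,v,\xi})\big]-1,\qquad S_h(u,\alpha)=\mathbb E\big[\psi_{h,v}(\gamma(\alpha))\mid u\big].$$

Both take values in $[-1,\sigma-1]$. We claim that for every $y$,

$$C_h\text{ unsatisfiable}\quad\Longrightarrow\quad\mathbb E_u\max_\alpha|S_h(u,\alpha)|\le D\sqrt{\varepsilon_j}.\tag{6}$$

Fix $v$, and give $\mathbb R^D$-valued functions of $\xi$ the inner product $\langle P,Q\rangle=\mathbb E_\xi[P\cdot Q]$. Put

$$P_b(\xi)=D\,e_{\xi(b)}-\mathbf 1,\qquad \Phi(\xi)=(\phi_i(y_{h,v,\xi}))_{i\le D},$$

where $e_i$ is the $i$th unit vector. Since $\sum_i\phi_i=1$, we have $\psi_{h,v}(b)=\langle P_b,\Phi\rangle$. The $P_b$ are independent with mean zero, hence orthogonal, and $\|P_b\|^2=D(D-1)$. Each $\Phi(\xi)$ is a probability vector, so $\|\Phi\|\le1$. Bessel's inequality gives

$$\sum_b\psi_{h,v}(b)^2\le D^2.$$

We can therefore label each $v$ at random, choosing $b$ with probability at least $\psi_{h,v}(b)^2/D^2$. Label each $u$ by a maximizer $\alpha(u)$ of $|S_h(u,\cdot)|$. These labelings win with probability at most $\varepsilon_j$, so

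$$\mathbb E\big[\psi_{h,v}(\gamma(\alpha(u)))^2\big]\le D^2\varepsilon_j.$$

Jensen's inequality gives (6).

**Step 3: menus.** For a seed vector $t$ and a label sequence $\alpha\in\prod_j\Sigma_j$, let $h_j=(t_1,\alpha_1,\dots,t_j,\alpha_j)$ and

$$F_{t,\alpha}=\frac1J\sum_{j=1}^JS_{h_{j-1}}\big(u_{h_{j-1}}(t_j),\alpha_j\big).$$

Create one menu for each $t$. It contains $0$, every $F_{t,\alpha}$, and every $\theta F_{t,\alpha}$. Weight the menu by the probability of $t$, so that total payoffs are expectations over $t$.

To collect the contributions of unsatisfiable circuits, put

$$N_t=\frac1J\sum_{j=1}^J\ \sum_h\ \max_{\alpha\in\Sigma_j}\big|S_h(u_h(t_j),\alpha)\big|.$$

The inner sum runs over histories $h$ with seeds $t_1,\dots,t_{j-1}$ for which $C_h$ is unsatisfiable. There are at most $\prod_{i<j}|\Sigma_i|$ of them, and $t_j$ is independent of their seeds. By (5) and (6),

$$\mathbb E_tN_t\le1/J\qquad\text{for every }y.\tag{7}$$

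**Step 4: unsatisfiable circuits.** If $C$ is unsatisfiable, every option in menu $t$ is at most $N_t$. By (7), every lottery earns at most $1/J$ in every scenario.

**Step 5: uniquely satisfiable circuits.** Suppose $C$ has exactly one satisfying input. Fix $y$ and $t$, and let $S_1^*,\dots,S_J^*$ be the summands of $JF_{t,\alpha^*(t)}$.

Consider a sequence $\alpha$ that first differs from $\alpha^*(t)$ at level $k$. Its summands before level $k$ equal the honest ones. Its $k$th summand is at most $\sigma-1$. Its later summands come from unsatisfiable circuits. Therefore

$$F_{t,\alpha}\le\frac1J\sum_{j=1}^J(S_j^*)_++\frac{\sigma-1}{J}+N_t.\tag{8}$$

This bound also holds for $\alpha=\alpha^*(t)$. Its right side is nonnegative, so it bounds every option in the menu.

For $S\in[-1,\sigma-1]$ we have

$$S_+-\theta S\le\max\{\theta,\ (1-\theta)(\sigma-1)\}=\theta.$$

Select $\theta F_{t,\alpha^*(t)}$ from each menu. Subtracting it from (8) and using (7) gives

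$$\mathrm{OPT}\le\theta+\sigma/J.\tag{9}$$

Next we construct a favorable scenario $y^*$. For each satisfiable $C_h$, let $b_h$ be the honest right labeling of $G_h$, and let $y^*_{h,v,\xi}$ maximize $\phi_{\xi(b_h(v))}$ over $K$. Set the other coordinates arbitrarily. Then $\psi_{h,v}(b_h(v))=\sigma-1$. Honest labelings always win, so $S_j^*=\sigma-1$ for all $t$ and $j$. The selection of $F_{t,\alpha^*(t)}$ from each menu thus earns $\sigma-1=\sigma\theta$ at $y^*$.

**Step 6: deciding satisfiability.** Run the assumed algorithm with $\zeta=1/J$, and reject if its output is not a lottery. Otherwise compute the lottery's *largest* payoff over $y\in K^m$, which is a linear program. Accept if this payoff exceeds $1/J$.

By Step 4, unsatisfiable circuits are always rejected. If $C$ is uniquely satisfiable and the algorithm succeeds, then by (9) and (4) its lottery earns at least

$$\sigma\theta-\Gamma\Big(\theta+\frac{\sigma+1}{J}\Big)>\frac1J$$

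at $y^*$, so we accept. Fact 2 gives NP = RP. ∎

### A.5. Proof of Theorem 2

We may assume $\Gamma\ge1$. First let $\lambda<1$. We show that a scorecard algorithm with factor $\Gamma$ would supply the algorithm in Lemma 2.

**Step 1: one block of responses.** For an integer $M$, let

$$K=\{(y_0,\dots,y_M):\ y_0=0,\ \ |y_t-y_{t-1}|\le1/M,\ \ y_t\ge\lambda t/M\ \text{ for }1\le t\le M\}.$$

Define

$$\phi_0=\frac{y_M-\lambda}{1-\lambda},\qquad\phi_t=\frac{1/M-(y_t-y_{t-1})}{1-\lambda}\quad(1\le t\le M).$$

These functions are nonnegative on $K$ and sum to 1. The path that rises by $1/M$ at every step gives $\phi_0=1$. If $t\ge2/(1-\lambda)$, the path that falls by $1/M$ at step $t$ and rises at all other steps lies in $K$. It gives $\phi_t=2/\{M(1-\lambda)\}$. Hence

$$\sigma=\sum_{t=0}^M\max_K\phi_t\ \ge\ 1+\frac2{1-\lambda}\Big(1-\frac2{M(1-\lambda)}\Big).$$

The right side tends to $(3-\lambda)/(1-\lambda)$. Fix $M$ so that $\sigma>\Gamma$.

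**Step 2: menus as scorecards.** Take a menu problem on $K^m$ with $n$ menus, and fix $\zeta>0$. Repeating options does not change regret. Neither does subtracting one function from a whole menu. So we may assume that menu $i$ is $F_{i,0}=0,F_{i,1},\dots,F_{i,k}$.

For a small $\eta>0$ chosen below, create score cells

$$s_{i,j}=\eta\,(i,\,-ik-j),\qquad1\le i\le n,\quad1\le j\le k.$$

For fixed $i$, these form a chain that decreases in $j$. Cells with different $i$ are incomparable. A deterministic scorecard therefore recommends an initial segment $s_{i,1},\dots,s_{i,j_i}$ of each chain, and the lengths $j_i\in\{0,\dots,k\}$ are unrestricted. We identify it with the selection $(F_{i,j_i})_i$. Thresholding turns a randomized scorecard into a lottery.

**Step 3: responses.** Let the third covariate $z$ take the value $1$ and the values $2l+t/M$ for $1\le l\le m$ and $0\le t\le M$. Call the values with a common $l$ a block. The profiles are all pairs $(s_{i,j},z)$, with the $\ell_1$ metric. Set $L=1/4$.

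Recommendation 0 is observed everywhere. Recommendation 1 is observed only at $z=1$ and at the left end of each block. In every cell, set

$$p_{1|0}(1)=\tfrac14,\qquad p_{1|1}(1)=\tfrac{1+\lambda}4,\qquad p_{1|0}(2l+t/M)=\tfrac14(1+\lambda t/M),\qquad p_{1|1}(2l)=\tfrac14.$$

Each $y\in K^m$ defines a response $q^y$, the same in every cell, through

$$q_1^y(2l+t/M)=(1+y_{l,t})/4.$$

This response lies in $\mathcal U_L$. Within a block, its constraints are exactly those of $K$. All its values lie in $[1/4,1/2]$, and values of $z$ not in a common block are at least 1 apart.

The choice $y_{l,t}=\lambda t/M$ gives a response with Lipschitz constant $\lambda/4$, and $p_{1|0}$ attains that slope. Thus $L_0/L=\lambda$.

Conversely, any $q\in\mathcal U_L$ agrees with some $q^y$ on the cell $s_{1,1}$. Cells are at most $2\eta nk$ apart, so

$$\|\kappa_q-\kappa_{q^y}\|_\infty\le\eta nk.\tag{10}$$

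**Step 4: payoffs.** We have $\kappa_{q^y}(1)=\lambda/4\ne0$ and $\kappa_{q^y}(2l+t/M)=(y_{l,t}-\lambda t/M)/4$. Every affine function on $K^m$ is a linear combination of these. So we can compute rational weights $\tilde w$, not depending on $\eta$, with

$$\sum_z\tilde w(s_{i,j},z)\,\kappa_{q^y}(z)=F_{i,j}(y)-F_{i,j-1}(y).\tag{11}$$

We realize these weights up to a common factor $\delta>0$.

- For the second restriction in the theorem, take $\nu=0$, $f$ uniform, and $\tau$ a small positive multiple of $\tilde w$.
- For the first restriction, (1) gives $w=\frac32f_b-\frac12f_a$. Set $f_a=\delta(2\tilde w_-+3)$ and $f_b=\delta(\frac23\tilde w_++1)$, where $\tilde w_\pm$ are the positive and negative parts. Then $w=\delta\tilde w$. Take $\delta$ small enough that both masses are at most 1. Put each group's remaining mass on a profile with $z=2$. There $\kappa_q=0$ for every $q\in\mathcal U_L$, so (1) is unaffected.

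By (1) and (11), the sums telescope along each chain. Hence $W(\pi,q^y)-W(0,q^y)$ is $\delta$ times the menu payoff of $\pi$ at $y$.

Choose a rational $\eta>0$ of polynomial bit length with $\eta nk\sum|\tilde w|\le\zeta$. By (10), every scorecard satisfies

$$\delta\operatorname{Reg}_{\rm menu}(\pi)\le\operatorname{Reg}(\pi)\le\delta\{\operatorname{Reg}_{\rm menu}(\pi)+\zeta\}.$$

A scorecard algorithm with factor $\Gamma$ thus yields a lottery of regret at most $\Gamma(\mathrm{OPT}+\zeta)$. Lemma 2 gives NP = RP.

**Step 5: the case $\lambda=1$.** Choose a rational $\lambda'\in(0,1)$ with $(3-\lambda')/(1-\lambda')>\Gamma$. Use the construction for $\lambda'$, but set $p_{1|1}(1)=1/2$. The observed slope between $z=1$ and $z=2$ is now $1/4$, so $L_0=L$. Every $q^y$ still lies in $\mathcal U_L$, and $\kappa_{q^y}(1)=1/4$ is still a nonzero constant. The rest of the proof is unchanged. ∎

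### A.6. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* If $c$ is $\beta$-central in $K$, then $(c,\dots,c)$ is $\beta$-central in $K^m$. Picking the best option in each menu at this point gives the upper bound, by Lemma 1.

For the lower bound, describe $K$ within its affine hull by facet inequalities $A_i\ge0$, scaled so that $\max_KA_i=1$. A point $c$ is $\beta$-central exactly when $A_i(c)\ge\beta A_i(y)$ for all $i$ and all $y\in K$. This is equivalent to $\min_iA_i(c)\ge\beta$. Let

$$\beta^*=\max_{c\in\operatorname{aff}K}\ \min_iA_i(c).$$

The minimum is positive exactly on the relative interior of $K$, where every $A_i<1$. Thus $0<\beta^*<1$ and $\rho(K)=1/\beta^*$.

Linear programming duality gives rational weights $\omega_i\ge0$ with $\sum_i\omega_i=1$ and $\sum_i\omega_iA_i\equiv\beta^*$ on $\operatorname{aff}K$. The functions $\phi_i=\omega_iA_i/\beta^*$ satisfy the hypotheses of Lemma 2 with $\sigma=\rho(K)$. ∎

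*Proof of Corollary 1.* Take $K=[0,1]$, so that $\rho(K)=2$. A lottery $\pi$ has payoff $a_0(\pi)+\sum_ly_la_l(\pi)$, where each $a_l$ is linear in $\pi$.

Form the polytope of pairs $(\pi,x)$ with $\pi$ a lottery and $x_l=a_l(\pi)$ for $1\le l\le m$. Give $x_l$ an objective coefficient in $[0,1]$, and give $\pi$ the fixed coefficients of $a_0$. Each feasible point has the same regret as its lottery, and the minimax regret is at most OPT. A factor below 2 would therefore contradict Theorem 3 unless NP = RP. ∎
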